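# Any Mask Will Do: Sparse Fine-Tuning of Generic Deep Linear Networks Is Universal at an Optimal-Order Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse fine-tuning trains a selected set of weights and freezes the others. We ask how much the selection limits what the model can represent. For deep linear networks of width $d$ and almost every choice of pre-trained weights, we prove that the selection costs at most a constant factor. *Every* mask with at least $80d^2$ trainable weights, wherever they lie, reaches *every* real $d\times d$ matrix exactly, while $d^2$ weights are necessary. More generally, the ability to fit $m\le d$ generic examples is determined, up to the same factor, by the number of trainable weights counted with a cap of $m$ per row. For masks with $k$ weights in each row and column, fewer than $d^2+7kd$ weights suffice. Random masks of density $\log d/d\ll p\ll1$ have a sharp threshold at $d^2$ weights, half of what LoRA needs. When biases are also trained, the universality results extend to exact representation of ReLU networks on bounded sets. All results concern existence: we do not bound the updates or analyze gradient descent.

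## 1 Introduction

Parameter-efficient fine-tuning (PEFT) adapts a pre-trained model through a small number of parameters. LoRA [2] adds a low-rank matrix to each layer. Sparse fine-tuning trains a subset of the existing weights, called a mask. The S²FT method of Yang et al. [1] uses masks made of whole channels and attention heads, which suit dense hardware.

Yang et al. hypothesize that sparse fine-tuning memorizes about as well as LoRA at an equal budget, and they ask how freely the trainable weights can be selected. In their experiments even random selection works well. Their memorization guarantee, however, treats one layer of a deep linear network. It also assumes that the task is concentrated on a few channels and that these channels have been selected [1, Appendix F].

A full answer on expressivity should have three properties.

**Arbitrary Selection**: It should cover every mask, whether the mask is chosen for hardware reasons, at random, or from the data.

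**Arbitrary Targets**: It should not require the task to be aligned with the mask or close to the pre-trained model.

**Optimal Budget**: It should use a number of weights proportional to the dimension of the target.

We obtain all three for deep linear networks of constant width $d$, outside a null set of pre-trained weights. Any mask with $80d^2$ weights is universal (Theorem 4.1). Zeng and Lee [3] proved that LoRA represents targets at a budget of this order, about $2d^2$ parameters, under a nonsingularity condition. Our theorem shows that this order does not depend on low-rank structure or on any particular pattern. For sparse regular masks, and for random masks of density $\log d/d\ll p\ll 1$, we find the sharp budget $(1+o(1))d^2$ (Theorem 4.2 and Corollary 4.3). With trainable biases, arbitrary masks represent ReLU networks on bounded sets using a number of weights proportional to the size of the target (Theorem 4.4).

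The difficulty is that the end-to-end matrix is a polynomial of high degree in the trainable weights, and we need a real solution for every target. Our method first tunes the network so that it erases the inputs one at a time, which requires only linear equations. It then perturbs this degenerate network to write small outputs. A separate part of the mask supplies the missing scale.

## 2 Placement or Count?

**Hypothesis.** Up to a constant factor, the expressive power of a mask depends on how many weights it has and not on where they are.

**Setup.** The pre-trained weights are $W=(W_1,\dots,W_L)$ with $W_\ell\in\mathbb R^{d\times d}$. A mask consists of sets $M_\ell\subseteq[d]^2$. A matrix $P$ is *reachable* if

$$P=A_L\cdots A_1,\qquad A_\ell=W_\ell+\Delta_\ell,\qquad \operatorname{supp}\Delta_\ell\subseteq M_\ell .$$

The mask is *universal* for $W$ if every real $d\times d$ matrix is reachable. A *port* is a nonempty row $(\ell,i)$ of the mask, and its *degree* is its number of trainable entries. Put

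$$K=\sum_{\text{ports }q}\deg q,\qquad K_m=\sum_{\text{ports }q}\min(\deg q,\,m).$$

Thus $K=K_d$ is the number of trainable weights. "Almost every" (a.e.) refers to Lebesgue measure.

**Observations.** Three examples show that the hypothesis is not a dimension count.

1. *Some pre-trained weights must be excluded.* If every $W_\ell=I$ and every $M_\ell$ is the first row, then only the first row of $P$ can change.
2. *Placement can cost a factor of almost two.* Let $L=2$, and train the first $d-1$ columns of $W_1$ and the first $d-1$ rows of $W_2$. Then $K=2d(d-1)$, yet $P_{dd}$ cannot change.
3. *The hypothesis fails for general linear parametrizations.* Let $d$ be even and $A_\ell=W_\ell+t_\ell I$. On a nonempty open set of weights, no $W_\ell$ has a real eigenvalue. The condition number of each $A_\ell$ is then bounded over $t_\ell\in\mathbb R$. An open set of targets is therefore missed, however large $L$ is.

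## 3 Routing through an Arbitrary Mask

A *block* is a run of consecutive layers, numbered $1,\dots,n$. Reachability for a block is defined as above. Its *mass* is the sum of the degrees of its ports. For $1\le m\le d$, a *frame* is a $d\times m$ matrix $x=(x_1,\dots,x_m)$ of rank $m$. All proofs are in Appendices B and C.

### 3.1 Scheduling the Ports

We want to send the input $x_j$ to zero at some layer $\tau_j$. A port of degree $k$ can act independently on $k$ vectors. We let it serve the first $k$ inputs that reach its layer without having been erased.

Given $1\le\tau_1\le\dots\le\tau_m\le n$, put $b_\ell=\#\{j:\tau_j\le\ell\}$. A port $q$ in layer $\ell$ is *free at step $j$* if

$$b_{\ell-1}<j\le b_{\ell-1}+\deg q. \tag{1}$$

The first inequality says that $\ell\le\tau_j$. We call $\tau$ a *schedule of length $m$* if the following hold for every $j\le m$.

- **(S1)** At least $d$ ports are free at step $j$.
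- **(S2)** For $1\le s<\tau_j$, at least $j-b_s$ of these ports lie in layers after $s$.

**Lemma 3.1 (Scheduling).** *A block with no schedule of length $m$ has mass less than $3md+\Sigma$, where $\Sigma$ is the sum of its $2d$ largest degrees (or of all degrees, if it has fewer ports).*

A schedule uses ports of all degrees together. Restricting to ports of comparable degree could lose a factor of $\log d$.

### 3.2 Erasing and Rewriting

Call a pair of frames $(x,y)$ *good* for a block if there is $c>0$ with the following property. For all $x',y'$ within distance $c$ of $x,y$ and all $t\in[-c,c]^m$, some reachable $P$ satisfies

$$Px'_j=t_jt_{j+1}\cdots t_m\,y'_j\qquad(1\le j\le m), \tag{2}$$

and $P$ is invertible if no $t_j$ is zero.

**Lemma 3.2 (Routing).** *Suppose a block has a schedule of length $m$. For a.e. $(W,x)$ there are subspaces $I_0,\dots,I_n$, with $\dim I_\ell=d-m+b_\ell$, such that $(x,y)$ is good whenever*

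$$I_\ell\oplus\operatorname{span}\{y_k:k>b_\ell\}=\mathbb R^d\qquad(0\le\ell\le n). \tag{3}$$

*In particular, for a.e. $W$, almost every pair is good.*

### 3.3 Restoring the Scale

Equation (2) produces only small outputs. Say that a block *expands $r$ directions* if it reaches invertible matrices $Q_1,Q_2,\dots$ whose inverses converge to a matrix of rank $d-r$.

**Lemma 3.3 (Expansion).** *Let $1\le r\le d$. A block of mass at least $52rd$ expands $r$ directions for a.e. $W$.*

## 4 Theoretical Analysis

### 4.1 Every Large Enough Mask Is Universal

**Theorem 4.1 (Capacity of an Arbitrary Mask).** *Fix any mask and $1\le m\le d$.*

*(a) If $K_m<md$, then for every $W$ and every $X\in\mathbb R^{d\times m}$, the set $\{PX:P\text{ reachable}\}$ is null.*

*(b) If $K_m\ge80md$, then for a.e. $(W,X,Y)$ with $X,Y\in\mathbb R^{d\times m}$, and for every $S\in\mathbb R^{m\times m}$, some reachable $P$ satisfies $PX=YS$.*

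*In particular, every mask with $K\ge80d^2$ is universal for a.e. $W$.*

Taking $S=I$ shows that $K_m$ governs the memorization of $m$ generic examples. For given $d$ and $L$ there are finitely many masks, so one null set serves them all. The theorem therefore also covers masks selected from weights, activations or gradients, as in [1].

The theorem also bears on forgetting. Once $K\ge80d^2$, every mask attains exactly the same pairs of in-distribution and out-of-distribution risk as full fine-tuning, for a.e. $W$. In this model and at this budget, differences between masks must come from the training procedure.

### 4.2 A Sharp Threshold for Regular and Random Masks

A set $M_\ell$ *contains a perfect matching* if it contains the support of a permutation matrix.

**Theorem 4.2 (Sharp Budget).** *Suppose every row of every $M_\ell$ has at least $k\ge1$ entries, and $L\ge\lceil d/k\rceil+6$. Suppose also that $M_1,M_2,M_3,M_{L-1},M_L$ contain perfect matchings. Then the mask is universal for a.e. $W$.*

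Call a mask *$k$-regular* if every row and column of every $M_\ell$ has exactly $k$ entries. Such layers contain perfect matchings by Hall's theorem. At depth $\lceil d/k\rceil+6$, the mask has $K<d^2+7kd$. For $k=o(d)$ this matches the lower bound $d^2$ asymptotically.

**Corollary 4.3 (Random Masks).** *Let each weight be trainable independently with probability $p=p(d)$, where $p\to0$ and $pd/\log d\to\infty$. Fix $\eta\in(0,1)$. With probability tending to one as $d\to\infty$:*

- *if $pL\ge1+\eta$, the mask is universal for a.e. $W$;*
- *if $pL\le1-\eta$, the reachable set is null for every $W$.*

For comparison, LoRA with ranks $r_\ell$ changes the product by a matrix of rank at most $\sum_\ell r_\ell$. To reach a set of positive measure it needs $\sum_\ell r_\ell\ge d$, so its two factors hold at least $2d^2$ parameters in total.

### 4.3 Nonlinear Networks

Let $\sigma$ be the ReLU. A *plain network* of depth $L$ and width $d$ consists of $L$ affine maps of $\mathbb R^d$, with $\sigma$ between consecutive maps. A *residual network* is a composition of layers

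$$x\mapsto x+D_\ell\,\sigma(U_\ell x+a_\ell)+c_\ell,\qquad D_\ell,U_\ell^\top\in\mathbb R^{d\times d'},\quad d'\ge d\ge 2 .$$

In a residual network we place the mask on the down projections $D_\ell$, as S²FT does in its feed-forward modules, and compute $K_d$ from their rows.

**Theorem 4.4 (ReLU Networks).** *Let all biases be trainable in addition to the mask. For a.e. choice of pre-trained weight matrices, the following hold on every bounded set of inputs.*

*(a) A plain network with any mask satisfying $K\ge81\bar Ld^2$ can be fine-tuned to equal any plain network of depth $\bar L$ and width $d$. For $k$-regular masks, $L\ge\bar L(\lceil d/k\rceil+6)$ suffices.*

*(b) A residual network with any mask satisfying $K_d\ge82\bar Ld^2$ can be fine-tuned to compute, on its first $\lfloor d/2\rfloor$ coordinates, any plain network of depth $\bar L$ and width $\lfloor d/2\rfloor$.*

For example, in (b) any selection of $82\bar Ld$ hidden channels suffices, provided at most $d$ are taken from each layer.

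## 5 Related Work

**Sparse Fine-tuning** may select weights by importance scores [4], by structure [1], or at random [5, 6]. Xu and Zhang [5] find that random masks are competitive with LoRA and analyze them in overparameterized linear regression. Wang and Jiang [7] study how a change of basis affects sparse edits of bounded size, using a linear response model. These analyses do not describe the set reached by updating many layers jointly.

**Expressivity of PEFT** is the closest line of work. Zeng and Lee [3] treat LoRA, where both factors of each update may adapt to the target. Giannou et al. [8] treat normalization parameters, using extra width or skip connections. Chen et al. [9] treat products of scalar-plus-low-rank matrices. Each result concerns one family of updates, whereas Theorem 4.1 covers all masks. The use of biases to linearize ReLUs in Theorem 4.4 comes from [8, 3].

**Structured Matrix Problems** include factorization into Toeplitz matrices [10] and into circulant and diagonal matrices [11], both over $\mathbb C$. Jezernik and Špenko [12] study a linear relative of our question: how many translates of a subspace are needed to span a representation. In matrix completion, real and complex solvability are known to differ [13].

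**Output Feedback** supplies one idea in Lemma 3.2. Real pole placement can be proved by perturbing a degenerate controller at which the differential is onto [14, 15]. We use the same principle. The scheduling argument that constructs a degenerate point for every mask, and the expansion argument, are new to our knowledge.

## 6 Conclusion

In generic deep linear networks, placement changes the budget needed for universality by at most a constant factor. Sparse regular masks, and random masks in the stated density range, attain the optimal constant. By Observation 2 and Theorem 4.1, the best constant valid for all masks and widths lies between $2$ and $80$. Its value remains open.

## Appendix A: Limitations

The constructed updates may be very large and ill-conditioned, and we do not show that training finds them. The hypothesis of Theorem 4.1(b) forces $L\ge80$, so its constant is not a practical prescription. Theorem 4.4 trains all biases, which are not counted in $K$. It does not cover attention or normalization layers.

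## Appendix B: Proofs for Sections 3 and 4

### B.1 Notation and Setup

Write $A_{(a,b]}=A_b\cdots A_{a+1}$, with $A_{(a,a]}=I$. The *trajectory* of $x_k$ is $x_k(\ell)=A_{(0,\ell]}x_k$. We write $B^\dagger$ for the pseudoinverse, which is a rational function of $B$ on matrices of full rank.

We prove Lemmas 3.1–3.3 and Theorem 4.1 in a slightly more general setting. The update of the row at port $q$ ranges over a fixed subspace $V_q$ of row vectors, and $\deg q=\dim V_q$. Port $q$ *separates* $v_1,\dots,v_k$ if the evaluation map $V_q\to\mathbb R^k$ is onto. For $k\le\deg q$, this is a nonempty Zariski-open condition on the vectors.

Every property claimed below for a.e. parameter is first-order definable over $\mathbb R$. It is therefore semialgebraic and measurable. By Fubini's theorem we may verify it one group of variables at a time. All $W_\ell$ may be assumed invertible. To *freeze* a layer is to set its update to zero.

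### B.2 Proof of Lemma 3.1

The conditions for step $j$ depend only on $\tau_1,\dots,\tau_j$, so we may proceed greedily. Visit the layers in order. Assign the next step to the current layer whenever (S1) and (S2) allow it, and otherwise move to the next layer. By hypothesis the process ends with $b_n<m$.

Let $u_\ell$ count the ports in layers $1,\dots,\ell$ that satisfy (1) for $j=b_\ell+1$. We claim that

$$u_\ell<d+b_\ell. \tag{4}$$

This holds for $\ell=0$. For $\ell\ge1$, step $b_\ell+1$ was refused at layer $\ell$. If (S1) failed, then $u_\ell<d$. If (S2) failed at some $s<\ell$, then at most $b_\ell-b_s$ of the counted ports lie after layer $s$. The other counted ports are also counted by $u_s$. Hence $u_\ell\le u_s+b_\ell-b_s$, and (4) follows by induction.

The mass equals the number of pairs $(q,j)$ satisfying (1), with $j$ ranging over all positive integers. Each $j\le b_n$ occurs in at most $u_{\tau_j-1}+d<3d$ pairs. The pairs with $j>b_n$ involve only $u_n<2d$ ports, so there are at most $\Sigma$ of them. ∎

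### B.3 Proof of Lemma 3.2

In Parts 1 and 2, "open" refers to the real Zariski topology.

**Part 1: Networks that erase the inputs.** For $0\le j\le m$, let $Z_j$ be the set of pairs $(x,A)$, with $A$ unrestricted by the mask, such that:

- $x_k(\tau_k)=0$ for all $k\le j$;
- for each $\ell$, the vectors $x_k(\ell)$ with $b_\ell<k\le j$ are linearly independent.

Then $Z_0$ is the whole space and $Z_0\supseteq\dots\supseteq Z_m$.

The set $Z_m$ is irreducible. To see this, choose the trajectories freely subject to the two conditions. Let $U$ and $U'$ have columns $x_k(\ell-1)$ and $x_k(\ell)$, respectively, for $k>b_{\ell-1}$. The compatible weights are

$$A_\ell=U'U^\dagger+C(I-UU^\dagger),\qquad C\in\mathbb R^{d\times d}.$$

So $Z_m$ is the image of an open subset of a Euclidean space under an everywhere defined rational map. In particular, finitely many nonempty open subsets of $Z_m$ have a common point.

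Let $B_j$ be the matrix with columns $A_{(\ell,\tau_j]}e_i$, where $(\ell,i)$ runs over the ports free at step $j$. Call a point of $Z_m$ *regular* if:

- **(R1)** each port that lies in layer $\ell$ and is free at step $j$ separates the vectors $x_k(\ell-1)$, $b_{\ell-1}<k\le j$;
- **(R2)** each $B_j$ has rank $d$;
- **(R3)** each $A_{(\ell,n]}$ has rank $d-m+b_\ell$.

These conditions are open. For (R3), this is because $A_{(\ell,n]}$ annihilates $m-b_\ell$ independent vectors, so the stated rank is the largest possible. To show that regular points exist, it suffices to satisfy each condition separately.

Each instance of (R1) can be satisfied because of (1) and the free choice of trajectories.

For the other conditions, let $D_\ell$ be the diagonal projection that annihilates exactly those $e_k$ with $\tau_k=\ell$. For any permutation matrices $\Pi_\ell$ with $\Pi_0=I$, the point

$$x_k=e_k,\qquad A_\ell=\Pi_\ell^{-1}D_\ell\Pi_{\ell-1}$$

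lies in $Z_m$ and satisfies (R3).

For (R2) we may assume that $j$ is the last step assigned to layer $\tau_j$, since earlier steps in that layer have at least the same free ports. Assign the coordinates $k\in[d]$ to distinct ports free at step $j$, so that each $k\le j$ receives a port in a layer $\ge\tau_k$. The sets of allowed ports are nested, and Hall's condition for them follows from (S1) and (S2). Choose $\Pi_\ell$ with $\Pi_\ell e_i=e_k$ whenever $k$ is assigned to $(\ell,i)$. The corresponding column of $B_j$ is $\Pi_{\tau_j}^{-1}e_k$, so $B_j$ has rank $d$.

**Part 2: Reaching a regular point within the mask.** We define a rational map $\rho_j$ from an open subset of $Z_{j-1}$ to $Z_j$. Given $(x,A)$ with $B_j$ of rank $d$, put $z=-B_j^\dagger A_{(0,\tau_j]}x_j$ and

$$\xi(0)=x_j,\qquad \xi(\ell)=A_\ell\,\xi(\ell-1)+\sum_{i:\,(\ell,i)\text{ free at step }j}z_{\ell,i}\,e_i .$$

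Then $\xi(\tau_j)=0$. At each free port $q=(\ell,i)$, add to the row the minimum-norm $\theta\in V_q$ with

$$\theta\,x_k(\ell-1)=0\quad(b_{\ell-1}<k<j),\qquad \theta\,\xi(\ell-1)=z_{\ell,i}.$$

This preserves the first $j-1$ trajectories and makes $\xi$ the trajectory of $x_j$.

The domain of $\rho_j$ is defined by three requirements: $B_j$ has rank $d$, each free port separates the vectors just displayed, and the new trajectories satisfy the independence condition of $Z_j$. This domain is open in $Z_{j-1}$. It contains every regular point of $Z_m$, and $\rho_j$ fixes such points because $z=0$ there.

Hence the set on which $\rho_m\circ\dots\circ\rho_1$ is defined and takes a regular value is open in $Z_0$ and nonempty. Its complement is null. Each $\rho_j$ fixes $x$ and makes only permitted updates. So for a.e. $(x,W)$ there is a fine-tuning $A^*$ of $W$ such that $(x,A^*)$ is regular. Put $I_\ell=\operatorname{im}A^*_{(\ell,n]}$.

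**Part 3: Prescribing small residuals.** Consider $F(A)=(A_{(0,\tau_j]}x_j)_{j\le m}$ as a function of the permitted updates. Fix $j$ and a vector $z$ indexed by the ports free at step $j$. By (R1), there is a variation of $A^*$ whose row at each such port $(\ell,i)$ vanishes on the first $j-1$ trajectories and equals $z_{\ell,i}$ on $x_j(\ell-1)$.

Along this variation, the first $j-1$ components of $F$ have derivative zero, and the $j$th has derivative $B_jz$. By (R2) and triangularity, $dF$ is onto at $A^*$. The implicit function theorem gives a smooth family of fine-tunings $A=A(x',w)$, defined near $(x,0)$, with $A(x,0)=A^*$ and

$$A_{(0,\tau_j]}x'_j=w_j\qquad(1\le j\le m).$$

**Part 4: Choosing the residuals.** Assume (3). Let the columns of $C_\ell$ be a basis of a complement of $\ker A^*_{(\ell,n]}$. For $(A,y')$ near $(A^*,y)$, the columns of $A_{(\ell,n]}C_\ell$ and the vectors $y'_k$ with $k>b_\ell$ form a basis of $\mathbb R^d$. So there are smooth coefficients $\alpha_j,\beta_{jk}$ with

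$$y'_j=A_{(\tau_j,n]}C_{\tau_j}\alpha_j+\sum_{k>b_{\tau_j}}\beta_{jk}\,y'_k .$$

Every $k$ in this sum exceeds $j$. With $A=A(x',w)$, consider the equations

$$w_j=(t_j\cdots t_m)\,C_{\tau_j}\alpha_j+\sum_{k>b_{\tau_j}}(t_j\cdots t_{k-1})\,\beta_{jk}\,A_{(0,\tau_j]}x'_k. \tag{5}$$

The right side is smooth in $(w,x',y',t)$ and vanishes identically at $t=0$. By the implicit function theorem, (5) has a small solution $w$ for all $(x',y',t)$ near $(x,y,0)$.

Let $P=A_{(0,n]}$. Multiplying (5) by $A_{(\tau_j,n]}$ and using downward induction on $j$ gives (2). If no $t_j$ is zero, the image of $P$ contains the columns of $PC_0$ and of $y'$. These form a basis, so $P$ is invertible. ∎

### B.4 Proof of Lemma 3.3

Call a block *spaced* if no two adjacent layers both contain ports. The *index* of a block is the largest $h$ such that it has $h$ ports of degree at least $h$.

In a block of index $h$, at most $h$ ports have degree greater than $h$, and all degrees are at most $d$. Hence each layer has mass at most $2hd$, and $\Sigma\le3hd$ in Lemma 3.1.

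**Lemma B.1.** *A spaced block of index at least $h\ge1$ expands $h$ directions for a.e. $W$.*

*Proof.* Keep only $h$ ports, each of degree at least $h$. Let $E_\ell$ be spanned by the $e_i$ for the kept ports $(\ell,i)$. Put $F_0=0$ and $F_\ell=W_\ell F_{\ell-1}+E_\ell$.

Suppose $E_\ell\ne0$. Then $F_{\ell-1}$ is either zero or $W_{\ell-1}F_{\ell-2}$, where $F_{\ell-2}$ does not depend on $W_{\ell-1}$ or $W_\ell$. So for a.e. $W$, the sum $F_{\ell-1}+W_\ell^{-1}E_\ell$ is direct, and each kept port separates a basis of it. Here we use that the sum has dimension at most $h$. In particular, $\dim F_n=h$.

We can therefore choose a permitted update $\Theta_\ell$, supported on the kept rows, that vanishes on $F_{\ell-1}$ and agrees with $W_\ell$ on $W_\ell^{-1}E_\ell$. Then $N_\ell=\Theta_\ell W_\ell^{-1}$ is a projection onto $E_\ell$. Take $\Theta_\ell=N_\ell=0$ in the other layers. As $\lambda\to\infty$,

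$$(W_\ell+\lambda\Theta_\ell)^{-1}=W_\ell^{-1}\Big(I-\frac{\lambda}{1+\lambda}N_\ell\Big)\longrightarrow H_\ell:=W_\ell^{-1}(I-N_\ell).$$

We have $H_\ell F_\ell\subseteq F_{\ell-1}$, so $H_1\cdots H_n$ annihilates $F_n$. The coranks of the factors sum to $h$. The product therefore has rank exactly $d-h$. ∎

*Proof of Lemma 3.3.* Freeze either all odd or all even layers, keeping at least half of the mass. It now suffices to prove, by induction on $r$, that a spaced block of mass at least $26rd$ expands $r$ directions for a.e. $W$. By Lemma B.1 we may assume that its index is less than $r$.

A *segment* is a sub-block whose first and last layers contain ports. We maintain a segment $\mathcal B$ of index $h\ge1$ such that the total mass up to the end of $\mathcal B$ is at most $13hd$. Initially $\mathcal B$ is the first layer that contains a port.

Since $22hd<26rd$, there is a shortest segment $\mathcal R$ of mass at least $9hd$ that starts at the next layer with ports after $\mathcal B$. Let $h'$ be its index. Its mass is less than $9hd+2h'd$.

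If $h'>2h$, the total mass up to the end of $\mathcal R$ is at most $22hd+2h'd\le13h'd$. We then replace $\mathcal B$ by $\mathcal R$ and repeat. The index increases each time, so eventually $h'\le2h$.

At that point $\mathcal R$ has a schedule of length $h$. Otherwise Lemma 3.1 would make its mass less than $3hd+3h'd\le9hd$. The total mass up to the end of $\mathcal R$ is at most $26hd$. So the remaining block $\mathcal B'$, starting at the next layer with ports, has mass at least $26(r-h)d$.

For a.e. $W$, Lemma B.1 gives a limit of inverses $H$ of rank $d-h$ for $\mathcal B$. Induction gives a limit of inverses $H'$ of rank $d-r+h\ge h$ for $\mathcal B'$. Let $u$ be a basis of $\ker H$, and let $v$ consist of $h$ independent vectors in $\operatorname{im}H'$.

Let $G$ be the product of the frozen layers between $\mathcal B$ and $\mathcal R$, and $G'$ the product of those between $\mathcal R$ and $\mathcal B'$. Both products are nonempty, and their weights have not been used so far. By Lemma 3.2, for a.e. choice of these weights, $(Gu,G'^{-1}v)$ is good for $\mathcal R$. Hence $\mathcal R$ reaches an invertible $P$ with

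$$G'PG\ker H\subseteq\operatorname{im}H'.$$

The matrix $H(G'PG)^{-1}H'$ is a limit of inverses for the block running from $\mathcal B$ through $\mathcal B'$. Its rank is $(d-r+h)-h=d-r$. Freezing the layers before $\mathcal B$ preserves this rank. ∎

### B.5 Proof of Theorem 4.1

Call a frame $x$ a *source* of a block if there is a nonempty Euclidean open set $\Omega$ such that each frame near $x$ can be sent to each member of $\Omega$ by a reachable matrix. Call $y$ a *sink* if each member of some nonempty Euclidean open set can be sent to each frame near $y$.

Both properties are invariant under right multiplication by $GL_m(\mathbb R)$. If $(x,y)$ is good, then fixing a $t$ with nonzero entries in (2) shows that $x$ is a source and $y$ is a sink.

**Lemma B.2 (Small Targets).** *Take four consecutive blocks, in each of which almost every pair is good. Let $x$ be a source of the first and $y$ a sink of the fourth. Suppose $x^{(\nu)}\to x$, and $S_\nu\to0$ in $\mathbb R^{m\times m}$. Then for some $\nu$, the union of the blocks reaches a matrix $P$ with $Px^{(\nu)}=yS_\nu$.*

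*Proof.* Take singular value decompositions $S_\nu=O_\nu D_\nu\tilde O_\nu^\top$, with the diagonal of $D_\nu$ nondecreasing. Pass to a subsequence on which $O_\nu\to O$ and $\tilde O_\nu\to\tilde O$. Let $\Omega_1$ and $\Omega_4$ be the open sets for the source $x\tilde O$ and the sink $yO$.

Let $J$ be the permutation matrix that reverses the order of the columns. Choose $u\in\Omega_1$, $w\in\Omega_4$ and a frame $v$ such that $(u,v)$ is good for the second block and $(vJ,wJ)$ is good for the third. Let $c$ be a constant valid for both pairs.

With $t=(c,\dots,c)$, the third block gives $P_3v=w\Gamma$, where $\Gamma=\operatorname{diag}(c,c^2,\dots,c^m)$.

The diagonal entries $\varepsilon_j$ of $\Gamma^{-1}D_\nu$ satisfy $0\le\varepsilon_j\le c\,\varepsilon_{j+1}$, and $\varepsilon_m\le c$ for large $\nu$. So they have the form $t_j\cdots t_m$ with $t\in[0,c]^m$. The second block therefore gives $P_2u=v\Gamma^{-1}D_\nu$.

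For large $\nu$, the outer blocks give $P_1x^{(\nu)}\tilde O_\nu=u$ and $P_4w=yO_\nu$. Thus $P_4P_3P_2P_1x^{(\nu)}\tilde O_\nu=yO_\nu D_\nu$, as required. ∎

*Proof of (a).* A variation $\theta$ at port $q=(\ell,i)$ changes $PX$ to first order by $(A_{(\ell,L]}e_i)(\theta A_{(0,\ell-1]}X)$. These matrices form a space of dimension at most $\min(\deg q,m)$. So the differential of $\Delta\mapsto PX$ has rank at most $K_m<md$ everywhere. The image is null by Sard's theorem.

*Proof of (b).* Shrink every port to degree at most $m$. The total mass is then $K_m$, and each layer has mass at most $md$. Split the network, in order, into:

- a block of mass in $[52md,53md)$;
- one layer $G$, which we freeze;
- three blocks, each of mass in $[5md,6md)$;
- the remaining block, whose mass is at least $(80-53-1-18)md\ge5md$.

Since $\Sigma\le2md$, each of the last four blocks has a schedule of length $m$ by Lemma 3.1. By Lemma 3.2, they satisfy the hypothesis of Lemma B.2 for a.e. $W$.

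By Lemma 3.3, the first block reaches matrices $Q_\nu$ with $Q_\nu^{-1}\to H$ and $\operatorname{rank}H=d-m$. For a.e. $G$, every basis of $G\ker H$ is a source of the block that follows $G$. Almost every $Y$ is a sink of the last block. Almost every $X$ is a frame whose span meets $\operatorname{im}H$ only in zero. Fix such data.

The least singular value of $Q_\nu X$ tends to infinity. Otherwise, along a subsequence, there are unit vectors $a_\nu\to a$ such that $Q_\nu Xa_\nu$ converges to some $g$. Then $Xa=Hg$, which contradicts the choice of $X$.

Write $Q_\nu X=x^{(\nu)}R_\nu$, where $x^{(\nu)}$ has orthonormal columns. Then $R_\nu^{-1}\to0$. Pass to a subsequence on which $x^{(\nu)}\to x$. Since $Q_\nu^{-1}x^{(\nu)}=XR_\nu^{-1}\to0$, the frame $x$ is a basis of $\ker H$. Hence $Gx$ is a source.

Given $S$, apply Lemma B.2 to $Gx^{(\nu)}\to Gx$ and $S_\nu=SR_\nu^{-1}$. It yields $\nu$ and $P$ with $PGx^{(\nu)}=YSR_\nu^{-1}$. That is, $(PGQ_\nu)X=YS$.

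For the final assertion take $m=d$. For a.e. $W$ the conclusion holds with some invertible $X$ and $Y$, and $YSX^{-1}$ ranges over all matrices. ∎

### B.6 Proofs of Theorem 4.2 and Corollary 4.3

*Proof of Theorem 4.2.* In the block of layers $5,\dots,L-2$, take $m=d$ and $\tau_j=\lceil j/k\rceil$. All $d$ ports in layer $\tau_j$ of this block are free at step $j$, so $\tau$ is a schedule. Let $\Pi$ be a permutation matrix supported in $M_3$. For a.e. $W$, Lemma 3.2 applies to this block with $x=W_4\Pi$ and provides subspaces $I_\ell$. We also assume that all minors of $W_1,W_2,W_{L-1},W_L$ are nonzero.

Let $T$ be any target, and let $r$ be its rank. By Lemma C.1, the first two layers reach an invertible $U$ such that $U\ker T$ is complementary to $\operatorname{span}(e_{d-r+1},\dots,e_d)$. The last $r$ columns of $TU^{-1}$ are then a basis of its image. Hence

$$TU^{-1}=\hat yDN,\qquad D=\begin{pmatrix}0&0\\0&I_r\end{pmatrix},\qquad N=\begin{pmatrix}I_{d-r}&0\\ *&I_r\end{pmatrix},$$

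for some invertible $\hat y$. By Lemma C.1 again, the last two layers reach an invertible $V$ such that $y=V^{-1}\hat y$ satisfies (3). So $(x,y)$ is good.

For small $\delta>0$, put $E=\operatorname{diag}(\delta^d,\dots,\delta)$ and $A_3=W_3+\Pi E^{-1}$. Define

$$x'=W_4A_3N^{-1}E=W_4\,(W_3E+\Pi)\,(E^{-1}N^{-1}E).$$

Conjugation by $E$ multiplies the $(i,j)$ entry of the lower unitriangular matrix $N^{-1}$ by $\delta^{i-j}$. Thus $x'\to x$ as $\delta\to0$.

Apply (2) with $t_j=\delta$ for $j>d-r$ and $t_j=0$ otherwise. For small $\delta$, the middle block reaches $R$ with $Rx'=yDE$, that is, $RW_4A_3=yDN$. The whole network then computes

$$VRW_4A_3U=\hat yDNU=T.\qquad∎$$

*Proof of Corollary 4.3.* Put $k=\lfloor(1-\eta/4)pd\rfloor$ and $L_0=\lceil d/k\rceil+6$. For large $d$, we have $L_0\le(1+\eta)/p$ and $L_0\le d+6$.

By Chernoff's bound, a given row has fewer than $k$ entries with probability at most $e^{-\eta^2pd/32}$. So with probability tending to one, every row in the first $L_0$ layers has at least $k$ entries. A random bipartite graph on $d+d$ vertices has a perfect matching with probability tending to one when $pd-\log d\to\infty$ [16]. Theorem 4.2 thus applies to the first $L_0$ layers. We freeze the remaining layers, which are invertible.

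If $pL\le1-\eta$, Chernoff's bound gives $K<d^2$ with probability tending to one. Theorem 4.1(a) with $m=d$ and $X=I$ then applies. ∎

### B.7 Proof of Theorem 4.4

*(a)* Split the network into $\bar L$ blocks, each of mass at least $80d^2$. This is possible because a shortest block with this mass has mass less than $81d^2$. In the $k$-regular case, use blocks of at least $\lceil d/k\rceil+6$ layers instead. For a.e. $W$, every block is universal.

Tune block $j$ so that its product is the $j$th weight matrix of the target. Its inputs lie in a bounded set, so we can choose its interior biases in order to keep all interior preactivations positive. The block is then affine on these inputs, and its last bias sets the required offset. The ReLUs between blocks play the role of the target's ReLUs.

*(b)* When its biases keep all hidden units active, a residual layer is affine with linear part $I+D_\ell U_\ell+\Delta_\ell U_\ell$. For a.e. $U_\ell$, any $d$ of its rows are independent. A mask row with $k$ entries then lets the corresponding row of $\Delta_\ell U_\ell$ range over a subspace of dimension $\min(k,d)$. The map $D_\ell\mapsto I+D_\ell U_\ell$ is affine and onto, so preimages of null sets are null.

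Theorem 4.1, in the setting of Section B.1, now applies. For a.e. choice of weights, every block with $K_d\ge80d^2$ realizes every affine map on a bounded set. The budget provides $\bar L$ such blocks, separated by single layers whose weights we freeze.

Let $w=\lfloor d/2\rfloor$. In a separating layer, let $U'$ consist of the first $w$ rows of $U_\ell$, and $D'$ of the first $w$ columns of $D_\ell$. Both have rank $w$ almost everywhere. Since $2w\le d$, a generic $w$-dimensional subspace meets both $\ker U'$ and $\operatorname{im}D'$ only in zero. So there is $\Lambda\in\mathbb R^{d\times w}$ with $U'\Lambda=I$ and $\operatorname{im}\Lambda\cap\operatorname{im}D'=0$.

Switch off the other hidden units with large negative biases, and set the remaining biases of this layer to zero. On bounded inputs the layer maps $\Lambda z$ to $\Lambda z+D'\sigma(z)$, from which a linear map recovers $\sigma(z)$.

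Let each affine block recover the previous activation, apply the next affine map of the target, and encode the result with the next $\Lambda$. The first block instead reads the first $w$ input coordinates, and the last block writes the first $w$ output coordinates. ∎

## Appendix C: Auxiliary Result

**Lemma C.1 (Transversality).** *Suppose $M_1$ and $M_2$ contain perfect matchings, and all minors of $W_1$ and $W_2$ are nonzero. Given finitely many pairs of subspaces $(E,F)$ with $\dim E+\dim F=d$, some invertible reachable $P=A_2A_1$ satisfies $PE\oplus F=\mathbb R^d$ for all of them.*

*Proof.* Each requirement is the nonvanishing of a polynomial in the updates, so it suffices to treat one pair. Consider the nonempty open set of fine-tunings for which all minors of $A_1$ and $A_2$ are nonzero. Choose one that maximizes the rank of the map $E\to\mathbb R^d/F$ induced by $P$.

Suppose this map is singular. Then there are a nonzero $x\in E$ with $Px\in F$ and a nonzero $y$ orthogonal to $PE+F$.

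Changing one trainable entry perturbs the induced map by a matrix of rank at most one. A rank-one perturbation increases the rank if its column lies outside the column space and its row lies outside the row space. Maximality therefore gives

$$(A_2^\top y)_i\,x_j=0\quad\text{for }(i,j)\in M_1,\qquad y_i\,(A_1x)_j=0\quad\text{for }(i,j)\in M_2 .$$

Because of the two matchings, the vectors $x,\ A_1x,\ y,\ A_2^\top y$ have at least $2d$ zero entries in total.

If $x$ has $s$ nonzero entries, then $A_1x$ has at most $s-1$ zero entries, since every $s\times s$ minor of $A_1$ is nonzero. So $x$ and $A_1x$ together have at most $d-1$ zero entries. The same holds for $y$ and $A_2^\top y$. The total is at most $2d-2$, a contradiction. ∎
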